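# OPTIMIZATION OF THE ORDER IN THE REGULARIZATION OF PERIODIC DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

### Abstract

We optimize the order and the parameter of Tikhonov regularization together, for a periodic convolution equation with algebraically decaying kernel spectrum and $N$ equally spaced noisy samples. For every square-integrable solution other than a trigonometric polynomial, the least expected signal error is determined asymptotically up to best possible constants. For independent normal errors, unrestricted cross-validation attains this optimum in probability. Maximum likelihood then loses at most a factor $(0.2036\ldots+o_P(1))\log N$, and the constant is sharp. If the spectral tail of the data function decays like $\exp(-At^\gamma)$, the factor lost tends to $e(1+\gamma)^{-1/\gamma}$.

## 1. Introduction

Tikhonov regularization of a first-kind equation $Kf=g$ involves two choices: the order $p$ of the derivative to be penalized, and the weight $\lambda$ of the penalty. The asymptotic theory is mostly concerned with the second, although a fixed order limits the attainable rate of convergence.

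Here we let $\alpha=(p,\lambda)$ range over all $p\ge0$ and $\lambda>0$. We work in the periodic model of Davies and Anderssen [4], and measure performance by the mean-square signal error $S(\alpha)$.

### 1.1 Regularization of fixed order

The principal result of [4], its Theorem 3.1, estimates the minimum over $\lambda$ of the expected error $ES$. It requires $p$ to be fixed and $g$ to be very smooth relative to $p$, and it contains a constant for which only bounds are given.

For fixed order, cross-validation is asymptotically optimal (Wahba [17], Li [10], Lukas [11]). Maximum likelihood, introduced for such problems by Anderssen and Bloomfield [1], loses a power of $N$ on smooth data [4, 12, 18].

### 1.2 Optimizing the order

Gamber [5] proposed selecting the order from the data, and Hall and Marron [6] justified cross-validation for the order of a kernel density estimate. The work closest to ours is that of Stein [16] and of Serra and Krivobokova [14]. Stein compared the two criteria for splines of variable order, and found random and fixed functions for which likelihood is preferable. Serra and Krivobokova showed that a likelihood estimate of the order, confined below $\log N$, is consistent under a tail condition and adapts to Sobolev smoothness.

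Convergence rates for likelihood estimates of a single scale or regularity parameter appear in [7, 13]. When the noise variance is known, oracle inequalities are available for finitely many filters [3] and for finitely many ordered families of filters [2, 8], with remainders that grow with their number.

We first find the best bounds for the constant in the error estimate of [4] (Theorem 3.1). Our main theorem, Theorem 3.2, frees the order and removes the regularity hypothesis, again with best possible constants. Theorems 3.3–3.5 give exact asymptotics for algebraic and exponential spectra. In §4, for normal errors, we prove that unrestricted cross-validation attains the joint optimum, and we determine the worst-case loss of maximum likelihood. Proofs are collected in an appendix.

## 2. The model problem

Let $k,f\in L^2[0,1]$ be real and of period 1, and let

$$g(x)=(Kf)(x)=\int_0^1k(x-y)f(y)\,dy .$$

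Write $\omega_q=2\pi q$, and denote Fourier coefficients by $\hat k_q,\hat g_q$. **Throughout, $g$ is not a trigonometric polynomial**, and the kernel satisfies the condition used in [4]:

AXIOM A. *$\hat k_0\ne0$, and for some $m\ge1$,*

$$|\hat k_q|=c_q^{-1}|\omega_q|^{-m},\qquad 0<c\le c_q\le C<\infty\quad(q\neq0).$$

We put $\rho=C/c$ and $\nu=m+p$. The observations are

$$y_n=g(n/N)+\varepsilon_n,\qquad E\varepsilon_n=0,\quad E\varepsilon_l\varepsilon_n=\sigma^2\delta_{ln},\qquad 0\le l,n<N, \tag{2.1}$$

with $\sigma>0$. Limits are taken as $N=2M\to\infty$ with $k,f,\sigma$ fixed.

Let $\hat y_{N,q}=N^{-1}\sum_ny_ne^{-i\omega_qn/N}$, and define $\hat g_{N,q}$ likewise. The penalty $\lambda\|f^{(p)}\|^2$ leads to the regularized solution

$$f_{N;\alpha}(x)=\sum_{|q|\le M}{}''\ Z_q\frac{\hat y_{N,q}}{\hat k_q}e^{i\omega_qx},\qquad Z_0=1,\quad Z_q=\frac1{1+\lambda c_q^2|\omega_q|^{2\nu}},$$

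where the terms $q=\pm M$ are halved. Its signal error and expected solution error are

$$S(\alpha)=\sum_{q\in Q}|Z_q\hat y_{N,q}-\hat g_{N,q}|^2,\qquad F(\alpha)=E\|f_{N;\alpha}-f\|^2,$$

where $Q=\{-M+1,\dots,M\}$. We set

$$S_N^*=\inf_{p\ge0,\ \lambda>0}ES(\alpha).$$

A sequence $\alpha=\alpha_N$ is *$S$-optimal* if $ES(\alpha)\sim S_N^*$, and *absolutely optimal* if $F(\alpha)\sim\inf F$. Infima over $\alpha$ need not be attained, so a *minimizer* will mean any point where a criterion is within a factor $1+N^{-2}$ of its infimum. The results hold for every such choice. A minimizer of $ES$ is denoted by $\tilde\alpha_0=(\tilde p_0,\tilde\lambda_0)$.

## 3. Optimal order and regularity

We begin with $p$ fixed and the hypothesis of [4]:

AXIOM B (*strong regularity*). $\ \|g^{(2\nu)}\|^2=\sum_q|\omega_q|^{4\nu}|\hat g_q|^2<\infty$.

Let $\kappa_\nu=\pi^{-1}\int_0^\infty(1+t^{2\nu})^{-2}dt$.

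**THEOREM 3.1.** *For fixed $p$, under Axioms A and B,*

$$\inf_\lambda ES=\phi_0\left[\frac{\kappa_\nu}{4\nu}\cdot\frac{\sigma^2}N\right]^{4\nu/(4\nu+1)}\|g^{(2\nu)}\|^{2/(4\nu+1)}[1+o(1)], \tag{3.1}$$

*where $\phi_0$ may depend on $N$ and*

$$(4\nu+1)\rho^{-4/(4\nu+1)}\le\phi_0\le(4\nu+1)\rho^{4/(4\nu+1)}. \tag{3.2}$$

*For all $m,p,\rho$, each bound is attained by some $k$ and $f$.*

In [4], where the norm is written as a Fourier integral, the upper bound for $\phi_0$ exceeds $\rho^{28/5}$. The exponent in (3.2) is at most $4/5$. We do not pursue the corresponding constant for the minimizing $\lambda$.

When $p$ is free, the right side of (3.1) is replaced by a quantity defined for every $g$. Put

$$G(t)=\sum_{|q|>t}|\hat g_q|^2,\qquad \Delta_N=\min_{j=0,1,\dots}\left\{(2j+1)\frac{\sigma^2}N+G(j)\right\},$$

and

$$\chi(m,\rho)=\inf_{\nu\ge m,\ x>0}\left\{\int_0^1\Big(\frac{t^{2\nu}}{x^{2\nu}+t^{2\nu}}\Big)^2dt+\pi\kappa_\nu\rho^{-1/\nu}x\right\}. \tag{3.3}$$

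**THEOREM 3.2.** *Under Axiom A, $N\Delta_N\to\infty$ and*

$$\chi(m,\rho)\,\Delta_N-O(N^{-1})\le S_N^*\le\Delta_N+o(N^{-1}), \tag{3.4}$$

*where $\chi(m,\rho)\ge(1+\rho^{1/m})^{-1}$. For all $m$ and $\rho$, both constants are best possible: some pair $k,f$ has $\liminf S_N^*/\Delta_N=\chi(m,\rho)$, and another has $S_N^*/\Delta_N\to1$.*

It is folklore that spectral truncation comes within a constant factor of any monotone filter. Theorem 3.2 identifies the exact factor for the Tikhonov filters, which need not be monotone.

If Axiom B holds for some $p$, then $G(t)=o(t^{-4\nu})$, and so $S_N^*=o(N^{-4\nu/(4\nu+1)})$. Thus, whenever (3.1) applies, the joint optimum is of smaller order.

More can be said for two types of spectrum.

AXIOM P (*power decay*). *$c_q\to c_\infty$, and $G(t)\sim A\sum_{|q|>t}|\omega_q|^{-2\beta}$ as $t\to\infty$, with $A>0$ and $\beta>m+\frac12$.*

AXIOM E (*exponential decay*). *$\log G(t)\sim-At^\gamma$ as $t\to\infty$, with $A,\gamma>0$.*

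**THEOREM 3.3.** *Under Axioms A and P,*

$$S_N^*\sim\frac{A^{1/(2\beta)}}{2\beta\sin(\pi/2\beta)}\Big(\frac{\sigma^2}N\Big)^{1-1/(2\beta)}, \tag{3.5}$$

*and $\alpha$ is $S$-optimal if and only if*

$$p\to\beta-m,\qquad\lambda^{-1/(2\nu)}\sim(c_\infty^2AN/\sigma^2)^{1/(2\beta)}. \tag{3.6}$$

**THEOREM 3.4.** *Under Axioms A and E, for any value of $\rho$,*

$$S_N^*\sim\Delta_N\sim\frac{2\sigma^2}N\Big(\frac{\log N}A\Big)^{1/\gamma}. \tag{3.7}$$

*Suppose further that $\gamma\le1$, $c_q\to c_\infty$, no $\hat g_q$ vanishes, and $|\hat g_q|^2\sim A'\exp(-A|q|^\gamma)$ with $A'>0$. Then*

$$\tilde p_0\sim\frac\gamma2\log N,\qquad\tilde\lambda_0^{-1/(2m+2\tilde p_0)}\sim2\pi\Big(\frac{\log N}A\Big)^{1/\gamma}. \tag{3.8}$$

The values (3.5) and (3.7) are those of the Wiener filter, and their analogues in density estimation go back to Watson and Leadbetter [19]. The matching of spectra behind (3.6) is also familiar [1, 16]. Notice that Axiom B fails at $\nu=\beta$, so the optimal order lies outside the range of (3.1).

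It is observed in [4] that, at fixed order, optimality for the signal usually fails to give optimality for the solution. For these two types of spectrum, freeing the order removes the conflict.

**THEOREM 3.5.** *Under Axiom A and either Axiom P or Axiom E, every $S$-optimal sequence is absolutely optimal.*

## 4. Practical optimizing methods for $p$ and $\lambda$

In this section **the errors are independent and normal**, and $\sigma^2$ is unknown. The inefficiency of a choice $\alpha$ is

$$I(\alpha)=S(\alpha)\big/\inf_{\alpha'}S(\alpha').$$

### 4.1 Cross-validation

Let $\hat\alpha_{CV}$ minimize, over all $p\ge0$ and $\lambda>0$,

$$V_{CV}(\alpha)=\sum_Q(1-Z_q)^2|\hat y_{N,q}|^2\Big/\Big[\frac1N\sum_Q(1-Z_q)\Big]^2.$$

Put $d=NS_N^*/\sigma^2$ and $\delta=(d^{-1}\log d)^{1/2}$. By Theorem 3.2, $d\to\infty$ and $\delta\to0$.

**THEOREM 4.1.** *Under Axiom A, with normal errors,*

$$\sup_\alpha\left|\frac{S(\alpha)}{ES(\alpha)}-1\right|=O_P(\delta),\qquad I(\hat\alpha_{CV})=1+O_P(\delta). \tag{4.1}$$

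No grid or bound on $p$ is needed, and $d$ may grow arbitrarily slowly. It follows that $\hat\alpha_{CV}$ satisfies (3.6) in probability under Axiom P. Under Axiom P or E, the function $F$ evaluated at $\hat\alpha_{CV}$ is $(1+o_P(1))\inf F$.

### 4.2 Maximum likelihood

Let $\hat\alpha_{ML}=(\hat p_{ML},\hat\lambda_{ML})$ minimize, over the same set,

$$V_{ML}(\alpha)=\sum_Q(1-Z_q)|\hat y_{N,q}|^2\Big/\Big[\prod_{q\in Q,\ q\ne0}(1-Z_q)\Big]^{1/(N-1)}.$$

**THEOREM 4.2.** *Assume Axiom A and normal errors.*

(i) *If $\|g^{(r)}\|<\infty$ for some $r>0$, then $S(\hat\alpha_{ML})=o_P(N^{-2r/(2r+1)})$.*

(ii) *Under Axiom P, $I(\hat\alpha_{ML})\to1$ in probability.*

(iii) *Under Axiom E, in probability,*

$$I(\hat\alpha_{ML})\to\frac e{(1+\gamma)^{1/\gamma}},\qquad\frac{\hat p_{ML}}{\log N}\to\frac\gamma{2(1+\gamma)}.$$

Parts (i) and (ii) are in line with [14] and [16]. Part (iii) shows that likelihood is not asymptotically optimal for exponential spectra. When $\gamma=1$ its limiting inefficiency is $e/2$, and it selects half the order in (3.8).

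For arbitrary data the loss is governed by

$$\Gamma=\max_{y\ge1}\,(y^{-1}-e^{1-y})=0.2036\ldots.$$

**THEOREM 4.3.** *Under Axiom A, with normal errors,*

$$I(\hat\alpha_{ML})\le(\Gamma+o_P(1))\log N. \tag{4.2}$$

*Conversely, given any kernel satisfying Axiom A and any positive numbers $b_q$, there is an $f$ with $|\hat g_q|\le b_q$ for all $q$ such that $I(\hat\alpha_{ML})/\log N\to\Gamma$ in probability along a subsequence.*

Thus the power of $N$ lost at fixed order becomes at most a logarithm, even against the more demanding benchmark. No upper bound on the Fourier coefficients can improve the constant.

The analysis in [4] concerns minimizers of $EV_{CV}$ and $EV_{ML}$. For these, the conclusions of Theorems 4.1–4.3 about the selected pair hold under (2.1) alone, with $ES$ in place of $S$ and with ordinary limits.

## References

[1] R. S. Anderssen and P. Bloomfield, "Numerical differentiation procedures for non-exact data", *Numer. Math.* 22 (1974), 157–182.

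[2] P. C. Bellec and D. Yang, "The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers", arXiv:1905.12517.

[3] L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov, "Oracle inequalities for inverse problems", *Ann. Statist.* 30 (2002), 843–874.

[4] A. R. Davies and R. S. Anderssen, "Optimization in the regularization of ill-posed problems", *J. Austral. Math. Soc. Ser. B* 28 (1986), 114–133.

[5] H. A. Gamber, "Choice of an optimal shape parameter when smoothing noisy data", *Comm. Statist. A* 8 (1979), 1425–1435.

[6] P. Hall and J. S. Marron, "Choice of kernel order in density estimation", *Ann. Statist.* 16 (1988), 161–173.

[7] B. T. Knapik, B. T. Szabó, A. W. van der Vaart and J. H. van Zanten, "Bayes procedures for adaptive inference in inverse problems for the white noise model", arXiv:1209.3628.

[8] A. Kneip, "Ordered linear smoothers", *Ann. Statist.* 22 (1994), 835–866.

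[9] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection", *Ann. Statist.* 28 (2000), 1302–1338.

[10] K.-C. Li, "Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing", *Ann. Statist.* 14 (1986), 1101–1112.

[11] M. A. Lukas, "Asymptotic optimality of generalized cross-validation for choosing the regularization parameter", *Numer. Math.* 66 (1993), 41–66.

[12] M. A. Lukas, "On the discrepancy principle and generalised maximum likelihood for regularisation", *Bull. Austral. Math. Soc.* 52 (1995), 399–424.

[13] J. Rousseau and B. Szabó, "Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator", arXiv:1504.04814.

[14] P. Serra and T. Krivobokova, "Adaptive empirical Bayesian smoothing splines", arXiv:1411.6860.

[15] S. Sniekers and A. van der Vaart, "Adaptive Bayesian credible sets in regression with a Gaussian process prior", *Electron. J. Stat.* 9 (2015), 2475–2527.

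[16] M. L. Stein, "Spline smoothing with an estimated order parameter", *Ann. Statist.* 21 (1993), 1522–1544.

[17] G. Wahba, "Practical approximate solutions to linear operator equations when the data are noisy", *SIAM J. Numer. Anal.* 14 (1977), 651–667.

[18] G. Wahba, "A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem", *Ann. Statist.* 13 (1985), 1378–1402.

[19] G. S. Watson and M. R. Leadbetter, "On the estimation of the probability density, I", *Ann. Math. Statist.* 34 (1963), 480–491.

## Appendix: Proofs

Implied constants do not depend on $N$, $\alpha$ or $q$. Multiplying $k$ by a constant while keeping $g$ fixed only rescales $\lambda$ and $f$, so we may assume $c=1$, or $c_\infty=1$, when convenient.

Put $\Lambda=\log N$ and $a=2\nu\ge2m$. Define $T$ by $\lambda(2\pi T)^a=1$, and identify $\alpha$ with $(a,T)$. Let

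$$w_q=1-Z_q,\qquad u_q=w_q/Z_q=c_q^2(|q|/T)^a,\qquad\psi(t)=\min\{1,(t/T)^a\}.$$

Then

$$w_q\asymp\psi(|q|),\qquad Z_q\asymp\min\{1,(T/|q|)^a\},\qquad u_{q'}\le\rho^2(q'/q)^2u_q\quad(0<|q'|\le|q|). \tag{A1}$$

Put $s_q=N|\hat g_q|^2/\sigma^2$, $U(t)=\sum_{|q|>t}s_q$ and $D=N\Delta_N/\sigma^2$. With sums over $\mathbb Z$, define

$$B_j=\sum w_q^js_q,\quad J=\sum_{q\ne0}(-\log w_q-Z_q),\quad R=B_2+\sum Z_q^2,\quad L=B_1+J.$$

Since $-\log(1-z)-z\ge z^2/2$, we have $1+T\lesssim R\le1+2L$. By (A1), $J=2a\sum_{q\ge1}\log^+(T/q)+O(T)$. The last sum is at most $T$, and is asymptotic to $T$ as $T\to\infty$. Hence

$$J\le2aT+O(T);\qquad J\sim2aT\ \text{ and }\ \sum Z_q^2\sim2T\quad\text{if }a,T\to\infty. \tag{A2}$$

For the sampled problem, use the real orthonormal trigonometric basis of $\mathbb R^N$, indexed by $Q$ so that the $q$th vector has frequency $|q|$. The coordinates of $y/\sigma$ are $Y_q=\theta_q+\xi_q$, where $\theta_q$ is the signal and the $\xi_q$ are uncorrelated with mean zero and unit variance.

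Define $B_{N,j},J_N,R_N,L_N$ as above, but summing over $Q$ with $\theta_q^2$ in place of $s_q$. Then $R_N=N\,ES/\sigma^2$ and $d=\inf R_N$. With $\tau=\sum_QZ_q$,

$$\tau\asymp1+\min(T,N)\lesssim R_N\le1+2L_N,\qquad R_N+B_{N,1}=O(N). \tag{A3}$$

**LEMMA A.1.** *Uniformly where $\min(R,R_N)\le\sqrt N$, we have $R_N=R+o(1)$. The same holds for $L$ and $L_N$. All four infima are $O(N^{1/3})$ and tend to infinity.*

PROOF. Axiom A gives $\sum q^2|\hat g_q|^2<\infty$. As $\hat g_{N,q}=\sum_l\hat g_{q+lN}$, the Cauchy–Schwarz inequality yields

$$\sum_Q|\hat g_{N,q}-\hat g_q|^2+\sum_{|q|\ge M}|\hat g_q|^2=O(N^{-2}). \tag{A4}$$

So $|B_{N,j}^{1/2}-B_j^{1/2}|=O(N^{-1/2})$. In the stated range $T\lesssim\sqrt N$, so the omitted terms of $\sum Z_q^2$ and of $J$ total $O(T^4/N^3)=o(1)$. This proves the comparisons.

For any fixed $a$, the choice $T=N^{1/3}$ gives $L\lesssim N/T^2+T\lesssim N^{1/3}$. Finally, $R\gtrsim T+NG(T)$ and $G$ is positive, so $\inf R\to\infty$. ∎

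We may therefore work with $R$ in proving the results of §3.

**PROOF OF THEOREM 3.1.** A minimizing $\lambda$ tends to zero. As $\lambda\to0$, monotone convergence gives $\sum w_q^2|\hat g_q|^2\sim H\lambda^2$, where

$$H=\sum c_q^4|\omega_q|^{4\nu}|\hat g_q|^2,\qquad c^4\le H/\|g^{(2\nu)}\|^2\le C^4.$$

Comparison with integrals gives

$$\kappa_\nu(\lambda C^2)^{-1/(2\nu)}-1\le\sum Z_q^2\le\kappa_\nu(\lambda c^2)^{-1/(2\nu)}+1.$$

Now (3.1)–(3.2) follow from

$$\min_\lambda\,(H\lambda^2+b\lambda^{-1/(2\nu)})=(4\nu+1)(b/4\nu)^{4\nu/(4\nu+1)}H^{1/(4\nu+1)}.$$

For sharpness, let $\hat g_q$ vanish unless $|q|$ is a square. Take $c_q=C$ at these frequencies and $c_q=c$ elsewhere. The squares contribute $O(\sqrt T)$ to $\sum Z_q^2$, so the upper bound is attained. Interchanging $c$ and $C$ attains the lower bound. ∎

**PROOF OF THEOREM 3.2.** Taking $T=j+\frac12$ and letting $a\to\infty$ shows that $\inf R\le D$. In particular $D\to\infty$.

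For the lower bound let $c=1$, $h=(D-1)/2$ and $z(t)=(1+(t/T)^a)^{-1}$. By the definition of $D$, $U(t)\ge2(h-t)$. Also $w_q\ge1-z(|q|)$ and $Z_q\ge z(\rho^{1/\nu}|q|)$. Hence

$$B_2\ge\int_0^\infty U(t)\,d(1-z(t))^2\ge2\int_0^h(1-z)^2dt,\qquad\sum Z_q^2\ge2\pi\kappa_\nu\rho^{-1/\nu}T-1.$$

Putting $T=xh$ gives $R\ge2h\chi-1$, and (3.4) follows.

With $T=x$, the expression in (3.3) is at least $\int_0^1[(1-z)^2+\rho^{-1/m}z^2]dt$. The integrand is at least $(1+\rho^{1/m})^{-1}$, which gives the bound on $\chi$.

Sharpness of the upper constant follows from (3.7). For the lower one, let $c_q=1$ when $|q|$ is a square and $c_q=\rho$ otherwise. Put $j_i=2^{5^i}$ and $h_i=j_i^2$, and choose even $N_i\sim h_i^{3m+1}$. The nonzero coefficients of $g$ are to be

$$\hat g_{\pm j^2}=\sigma\sqrt{(2j-1)/N_i},\qquad j_{i-1}<j\le j_i,\quad i\ge1.$$

Then $\sum|q|^{2m}|\hat g_q|^2\lesssim\sum h_i^{-m}<\infty$, so $f\in L^2$.

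Let $N=N_i$. The masses $s_q/(2h_i)$ of the $i$th block, placed at $|q|/h_i$, converge to Lebesgue measure on $[0,1]$. Thus $D\ge(2-o(1))h_i$.

Fix $a$ and $x$, and take $T=xh_i$. Earlier blocks contribute $O(N_i(h_{i-1}/h_i)^{4m})=O(h_i^{1-m/5})$ to $B_2$, and later blocks contribute $o(1)$. The squares contribute $O(\sqrt{h_i})$ to $\sum Z_q^2$. So $R/(2h_i)$ tends to the expression in (3.3), and $\limsup_i d/D\le\chi$. ∎

For later use, put $R_f=\sum|\hat k_q|^{-2}(w_q^2s_q+Z_q^2)$.

**LEMMA A.2.** *Assume Axiom P with $c_\infty=1$. Put $b=2\beta$ and $2\pi h=(AN/\sigma^2)^{1/b}$. If $X$ is any of $R,L,R_f$, then $X(\alpha)\sim\inf X$ if and only if $a\to b$ and $T\sim h$. Moreover $\inf R\sim2\pi h/(b\sin(\pi/b))$ and $\inf R_f\asymp h^{2m+1}$.*

PROOF. Let $\mu_N$ place mass $s_q/(2h)$ at $|q|/h$ for each $q\neq0$. Then $\mu_N(t,\infty)\to t^{1-b}/(b-1)$, and $\mu_N(t,\infty)\lesssim t^{1-b}$ for all $t>0$.

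Divide $R$ and $L$ by $2h$, and $R_f$ by $2h(2\pi h)^{2m}$. For a limiting filter $z(t)$, the corresponding integrands on $(0,\infty)$ are

$$(1-z)^2t^{-b}+z^2,\qquad(1-z)t^{-b}-\log(1-z)-z,\qquad t^{2m}[(1-z)^2t^{-b}+z^2].$$

Each has the unique minimizer $z^*(t)=(1+t^b)^{-1}$, at which it is integrable. The first integral is then $\pi/(b\sin(\pi/b))$.

Suppose $a\to b$ and $T\sim h$. On $\eta\le|q|/h\le1/\eta$ the normalized sums converge to the integrals at $z^*$. By dyadic summation, the signal terms outside this range total $O(\eta^{a-b+1}+\eta^{b-1-2m})$. The other terms there total $O(\eta|\log\eta|+\eta^{2m-1})+o(1)$. Letting $\eta\to0$ gives convergence of the full sums.

Conversely, if a normalized sum is bounded, then so is $T/h$. Pass to a subsequence with $a\to a_*\in[2m,\infty]$ and $T/h\to x\ge0$. Locally uniformly away from $0$ and $x$, the filter converges to $z(t)=(1+(t/x)^{a_*})^{-1}$. This is read as a step function if $a_*=\infty$, and as zero if $x=0$.

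All terms are nonnegative, so the lower limit of the sum is at least the integral at $z$. That integral exceeds the minimum unless $(a_*,x)=(b,1)$. ∎

**PROOF OF THEOREM 3.3.** Apply Lemma A.2 to $R$ and undo the normalization. ∎

**PROOF OF THEOREM 3.4.** Let $h=(\Lambda/A)^{1/\gamma}$. Axiom E gives

$$U(th)=N^{1-t^\gamma+o(1)}. \tag{A5}$$

By monotonicity this is uniform for bounded $t\ge0$. Hence $D\le(2+o(1))h$.

Suppose $R(\alpha)=N^{o(1)}$ and $t<1$. By (A5), $\inf_{|q|>th}w_q\to0$, so (A1) gives

$$Z_q\to1\quad\text{uniformly for }|q|\le th. \tag{A6}$$

Thus $\inf R\ge(2-o(1))h$, which proves (3.7).

For (3.8) let $c_\infty=1$, and alter $h$ by a factor $1+o(1)$ so that $A'\exp(-Ah^\gamma)=\sigma^2/N$. Put $b=\gamma Ah^\gamma\sim\gamma\Lambda$ and $\ell=h/b$. Since $\gamma\le1$, we have $\ell\gtrsim1$. Completing the square,

$$R=1+\sum_{q\ne0}\frac{s_q}{1+s_q}+\sum_{q\ne0}X_q,\qquad X_q=(1+s_q)\Big(Z_q-\frac{s_q}{1+s_q}\Big)^2=\frac{Z_q^2(1-s_qu_q)^2}{1+s_q}.$$

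Consider the trial pair $(a,T)=(b,h)$, and put $x=|q|/h$. Apart from a bounded factor which tends to 1 as $|q|\to\infty$,

$$s_qu_q=\exp\{-b[(x^\gamma-1)/\gamma-\log x]\}.$$

The square bracket is nonnegative, and is $O((x-1)^2)$ near $x=1$. So $s_qu_q$ is bounded, and for fixed $\Theta$ the terms with $||q|-h|\le\Theta\ell$ contribute $o(\ell)$ to $\sum X_q$.

Below this range, concavity of $t^\gamma$ gives $X_q\lesssim1/s_q\lesssim e^{-(h-|q|)/\ell}$. Above it, $X_q\lesssim(h/|q|)^{2b}$. These two ranges contribute $O(\ell e^{-\Theta})$ for large $N$. Therefore $\sum X_q=o(\ell)$ at the trial pair, and hence also at $\tilde\alpha_0=(a,T)$.

The squared differences between these two filters consequently sum to $o(\ell)$. With $\ell'=\lceil\ell\rceil$, choose integers $q_1\in[h,h+\ell']$ and $q_2\in[h+2\ell',h+3\ell']$ at which the difference tends to zero. The trial filter stays away from 0 and 1 there, so

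$$a\log(q_i/T)=b\log(q_i/h)+o(1),\qquad i=1,2.$$

Subtracting, and using $b\log(q_2/q_1)\asymp1$, we obtain $a\sim b$ and then $T\sim h$. ∎

**PROOF OF THEOREM 3.5.** Take $h$ as in Lemma A.2 or in (A5). Let $z_q=Z_q$ for $|q|<M$, $z_{\pm M}=Z_M/2$, and $z_q=0$ otherwise. Then

$$F=\sum|\hat k_q|^{-2}\big(|z_q\hat g_{N,q}-\hat g_q|^2+z_q^2\sigma^2/N\big).$$

If either $NF/\sigma^2$ or $R_f$ is $O(h^{2m+1})$, the variance terms force $T=O(h)$, and so $Z_q/|\hat k_q|=O(h^m)$. By (A4), the square roots of the two bias terms differ by $O(h^mN^{-1/2})$. The variance terms differ by $O(h^{4m}N^{1-2m})$. Hence $NF/\sigma^2=R_f+o(h^{2m+1})$, and Lemma A.2 settles the case of Axiom P.

Under Axiom E, put $H=\sum_{|q|\le h}|\hat k_q|^{-2}\asymp h^{2m+1}$. Since $R\lesssim R_f$, (A6) shows that $\inf R_f\ge(1-o(1))H$.

If $\alpha$ is $S$-optimal, then $T=O(h)$, and (3.7) and (A6) give $B_2+\sum_{|q|>h}Z_q^2=o(h)$. So for fixed $\Theta\ge2$,

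$$R_f\le H+o(H)+O\Big(\sum_{|q|>\Theta h}|q|^{2m}\big[s_q+(T/|q|)^{4m}\big]\Big).$$

The terms containing $s_q$ total $o(1)$, by Axiom E and dyadic summation. The others total $O(\Theta^{1-2m}H)$. Now let $\Theta\to\infty$. ∎

From here on the $\xi_q$ are independent standard normal variables. Put

$$W(\alpha)=\sum_{j=1}^2\Big(\Big|\sum_Qw_q^j\theta_q\xi_q\Big|+\Big|\sum_QZ_q^j(\xi_q^2-1)\Big|\Big).$$

The next proof combines two standard devices, dyadic slicing and counting the cells of an arrangement of lines.

**LEMMA A.3.** *With probability $1-O(1/d)$, we have $W\lesssim(R_N\log R_N)^{1/2}$ for all $\alpha$.*

PROOF. Let $r\ge d$ be a power of 2 for which $\mathcal A=\{\alpha:R_N\le r\}$ is nonempty.

Suppose $q\in Q$ and $|q|>r^2$. Then $N>r^2$, so (A3) gives $T\lesssim r$ on $\mathcal A$. Hence $Z_q\lesssim r^2/q^2$, $w_q\ge\frac12$ and $|\theta_q|\le2\sqrt r$.

For $0<|q|\le r^2$, the quantity $(1+|\theta_q|)w_q$ lies in $(0,2\sqrt r)$ on $\mathcal A$. It is an increasing function of $\log\lambda+2\nu\log|\omega_q|$. Its level sets at the multiples of $r^{-2}$ up to $2\sqrt r$ are therefore straight lines, or empty, in the $(\nu,\log\lambda)$-plane.

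There are $O(r^{9/2})$ such lines in all, and they form $O(r^9)$ cells, edges and vertices. Choose a point of $\mathcal A$ from each piece that meets $\mathcal A$. Every $\alpha\in\mathcal A$ then has a representative $\alpha'$ with

$$(1+|\theta_q|)|Z_q-Z'_q|\le b_q,$$

where $b_q=r^{-2}$ for $|q|\le r^2$, and $b_q=O(r^{5/2}q^{-2})$ otherwise. Consequently

$$|W(\alpha)-W(\alpha')|\le3\sum b_q(|\xi_q|+|\xi_q^2-1|).$$

The right side does not depend on $\alpha$, and has mean $O(\sqrt r)$ and variance $O(1)$. It is thus $O(\sqrt r)$ with probability $1-O(1/r)$.

At a representative, the linear sums in $W$ are centred normal with variance at most $r$. For the quadratic sums we use [9, Lemma 1]: for nonnegative weights $v_q$ and $x>0$,

$$\Pr\Big\{\Big|\sum v_q(\xi_q^2-1)\Big|>2\|v\|_2\sqrt x+2\|v\|_\infty x\Big\}\le2e^{-x}.$$

Taking $x=10\log r$ and a union bound, we get $\sup_{\mathcal A}W\lesssim\sqrt{r\log r}$ with probability $1-O(1/r)$. Sum the exceptional probabilities over $r$, and for each $\alpha$ use the $r$ with $R_N\le r<2R_N$. ∎

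Put $\Sigma=\sum_Q\xi_q^2$ and $N'=N-1$. Since $\delta\sqrt N\to\infty$, with probability tending to one we have

$$W\lesssim\delta R_N\ \text{ for all }\alpha,\qquad|\Sigma/N-1|\le\delta. \tag{A7}$$

We work on this event. Normalize the criteria as $v_1=NV_{ML}/(N'\sigma^2)$ and $v_2=V_{CV}/\sigma^2$.

**LEMMA A.4.** *For each $\eta\in(0,\frac12)$ there is $\eta_0>0$ such that, with probability tending to one, $v_1,v_2\ge1+\eta_0$ for all $\alpha$ with $\tau\ge\eta N$.*

PROOF. All sums are over $Q$. Let $\bar w=1-\tau/N$, and write

$$v_j=\Phi_j\frac{\sum w_q^jY_q^2}{\sum w_q^j}.$$

Here $\Phi_1$ is the ratio of the arithmetic to the geometric mean of the $w_q$ with $q\ne0$, and $\Phi_2=N\sum w_q^2/(\sum w_q)^2$.

We first show that $\Phi_j\ge1+3\eta_0$ for some $\eta_0>0$ and all large $N$. With $x_q=w_q/\bar w$,

$$\Phi_2-1=\frac1N\sum(x_q-1)^2,\qquad\log\Phi_1=\frac1{N'}\sum_{q\ne0}(x_q-1-\log x_q)+o(1).$$

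If $\Phi_j\to1$ along a sequence, then all but $o(N)$ of the $x_q$ are $1+o(1)$. Choose two such indices with $0<|q'|\le M/(4\rho)$ and $|q|\ge M/2$. As $\bar w\le1-\eta$, we get $u_{q'}/u_q\to1$. But (A1) bounds this ratio by $\frac14$, a contradiction.

Next choose $\zeta\in(0,1)$ with $(1+\zeta)^2(1+\eta_0)\le1+2\eta_0$. If $\max_Qu_q<\zeta$, increase $\lambda$ until the maximum equals $\zeta$. This leaves $\tau\ge N/2$, and multiplies the $w_q$ by factors whose ratios are at most $1+\zeta$. So $v_j$ changes by at most a factor $(1+\zeta)^2$. It therefore suffices to prove $v_j\ge1+2\eta_0$ when $\max_Qu_q\ge\zeta$. In that case $\psi(M)\gtrsim1$, with constants now depending on $\eta$.

Fix a small $\eta_1>0$. If $\bar w\ge\eta_1$, then (A3) and (A7) give

$$\sum w_q^jY_q^2\ge\sum w_q^j-o(N)=(1-o(1))\sum w_q^j,$$

which is enough.

Suppose $\bar w<\eta_1$, and list the $Y_q^2$ in order of decreasing $|q|$. They are independent and stochastically at least $\chi_1^2$. By the strong law, the running means of an independent $\chi_1^2$ sequence have positive infimum almost surely. Hence, with probability as close to one as we wish, every initial segment of our list has mean at least some $\eta_2>0$ independent of $N$ and $\eta_1$. Partial summation against the monotone function $\psi^j$ gives $v_j\gtrsim\eta_2\Phi_j$. It remains to show that $\Phi_j$ is large when $\eta_1$ is small.

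Since $\log\psi$ is concave, $\psi(M-i)^2\ge\psi(M)\psi(M-2i)$ for $0\le i<M/2$. Summing gives $\sum w_q^2\gtrsim\sum w_q$, and so $\Phi_2\gtrsim1/\eta_1$.

Also $\psi(M/2)\lesssim\bar w<\eta_1$. So $T>M/2$, and $\psi(M)\gtrsim1$ forces $2^{-a}\lesssim\eta_1$. The geometric mean of the nonzero $|q|$ is asymptotic to $M/e$, and hence is eventually below $2M/5$. Thus

$$\Phi_1\gtrsim\Big(\frac M{2T}\Big)^a\Big/\Big(\frac{2M}{5T}\Big)^a=(5/4)^a,$$

which is large when $\eta_1$ is small. ∎

**PROOF OF THEOREM 4.1.** Expanding the square, and using $Z_qw_q=w_q-w_q^2$, gives $|NS/\sigma^2-R_N|\le2W$. With (A7) this proves the first assertion.

Similarly $\sum w_q^2Y_q^2=\Sigma-2\tau+R_N+O(W)$. For $\tau\le N/2$, (A3) and (A7) therefore give

$$Nv_2-\Sigma=\frac{R_N-\tau^2/N+O(\delta R_N)}{(1-\tau/N)^2}=R_N[1+O(\delta+\tau/N)]. \tag{A8}$$

At $\tilde\alpha_0$ we have $\tau/N\lesssim d/N\lesssim\delta$, so (A8) equals $d[1+O(\delta)]$ and $v_2\to1$.

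By Lemma A.4, with probability tending to one, $\hat\alpha_{CV}$ has $\tau<\eta N$. For small fixed $\eta$, (A8) then gives $R_N(\hat\alpha_{CV})\le3d$, so that $\tau/N\lesssim\delta$ there too. A second use of (A8) gives $R_N(\hat\alpha_{CV})=d[1+O(\delta)]$, and (4.1) follows. ∎

The next lemma replaces the likelihood by a deterministic criterion, as is done for a single scale parameter in [15].

**LEMMA A.5.** *$L(\hat\alpha_{ML})/\inf L\to1$ in probability.*

PROOF. Put $x=(\tau-1)/N'$. Then

$$\sum w_qY_q^2=(\Sigma-1)-N'x+B_{N,1}+O(W),\qquad\prod_{q\ne0}w_q=e^{-J_N-N'x}.$$

Using $(1-x)e^x=1+O(x^2)$, together with (A3) and (A7), we obtain

$$\frac{N'v_1}{\Sigma-1}=\Big(1+\frac{B_{N,1}+\vartheta}{N'}\Big)e^{J_N/N'},\qquad|\vartheta|\lesssim(\delta+x)(R_N+B_{N,1})\lesssim(\delta+x)\min(L_N,N).$$

Since $e^t\ge1+t$, it follows that

$$N'\Big(\frac{N'v_1}{\Sigma-1}-1\Big)\ge L_N-|\vartheta|-\frac{|\vartheta|J_N}{N'}\ge L_N[1-O(\delta+x)]. \tag{A9}$$

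At a minimizer of $L_N$, where $L_N=O(N^{1/3})$, the left side of (A9) is $(1+o(1))\inf L_N$, and $v_1\to1$.

Lemma A.4 with small $\eta$, and (A9), now give $L_N(\hat\alpha_{ML})\le3\inf L_N$. So $x=o(1)$ at $\hat\alpha_{ML}$. A second use of (A9), followed by Lemma A.1, completes the proof. ∎

For the expected criteria the same calculations apply with $\theta_q^2+1$ in place of $Y_q^2$, and with $\Sigma=N$, $W=0$ and $\eta_2=1$. This justifies the last remark of §4.

By (4.1) and Lemmas A.1 and A.5, it remains to study $R(\alpha)/d$ for deterministic sequences satisfying

$$L(\alpha)\sim\inf L. \tag{A10}$$

A limit valid for all such sequences holds in probability for $\hat\alpha_{ML}$.

**PROOF OF THEOREM 4.2.** (i) Fix $a>2\max(r,m)$ and take $T=\eta N^{1/(2r+1)}$. Dominated convergence gives $B_1=o(NT^{-2r})$, while $J=O(T)$. As $\eta>0$ is arbitrary, $\inf L=o(N^{1/(2r+1)})$. Now use $R\le1+2L$.

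(ii) This is contained in Lemma A.2.

(iii) Let $h$ be as in (A5). Put $t_0=(1+\gamma)^{-1/\gamma}$ and $\mu=1-t_0^\gamma=\gamma/(1+\gamma)$. Then $et_0>1$, and differentiation shows that

$$1-t^\gamma\le\mu\log(et_0/t)\qquad(t>0).$$

For the trial pair $(\mu\Lambda+1,xh)$ with $x>et_0$, (A5) gives

$$B_1\lesssim\int_0^TU\,d\psi\le a\sup_{0<t\le x}U(th)(t/x)^{a-1}\le aN^{-\mu\log(x/et_0)+o(1)}\to0.$$

By (A2), therefore, $\inf L\le(2e\mu t_0+o(1))h\Lambda$.

Let $\alpha$ satisfy (A10), and put $y=T/(t_0h)$. Since $U(t_0h)\psi(t_0h)\lesssim L=N^{o(1)}$,

$$a\log y\ge(\mu-o(1))\Lambda.$$

Thus $y>1$. Moreover $T\lesssim L$ gives $y=O(\Lambda)$, so $a\to\infty$. Now (A2) yields $ay\le(e\mu+o(1))\Lambda$, and hence $y/\log y\le e+o(1)$. This forces $y\to e$ and $a\sim\mu\Lambda$, so that $\sum Z_q^2\sim2et_0h$.

Finally fix $t_1\in(1,et_0)$. For $|q|\le t_1h$, $w_q$ is bounded by a negative power of $N$. So

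$$B_2\le B_1\max_{|q|\le t_1h}w_q+U(t_1h)\to0.$$

Since $d\sim2h$, we conclude that $R/d\to et_0$. ∎

**PROOF OF THEOREM 4.3.** *The upper bound.* Let $\alpha$ satisfy (A10). By passing to subsequences, we may assume that each of $a$ and $T$ is bounded or tends to infinity, and that one of the three cases below holds throughout.

Fix $\eta\in(0,1)$, and put $H=(1+\eta)d/2$ and $H'=(1+\eta)H$. For large $N$,

$$U(H)\le d\sqrt\Lambda. \tag{A11}$$

Otherwise the filter at $\tilde\alpha_0$ would have $w_q^2\le2/\sqrt\Lambda$ for some $|q|>H$. By (A1) it would tend to 1 uniformly on $|q|\le H$. This would give $R(\tilde\alpha_0)\ge(1+\eta-o(1))d$, which is false.

The trial pair $(\Lambda,eH)$, with (A2) and (A11), shows that $L(\alpha)=O(d\Lambda)$. Hence also $T=O(d\Lambda)$.

Let $r=Te^{-\Lambda/a}$, the point where $\psi=1/N$. We claim that

$$J\ge2er\Lambda-o(d\Lambda). \tag{A12}$$

If $a,T\to\infty$, this follows from (A2), because $aT=are^{\Lambda/a}\ge er\Lambda$. If either is bounded, then $r=o(d)$ and the claim is trivial.

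In particular $r=O(d)$. Put $T'=\max(H',er)=O(d)$ and $y=\log(T'/r)\ge1$.

*Case 1: $T\le T'$.* Here $\Lambda/y\le a$. Considering $t\le r$ and $t>r$ separately, we find

$$(t/T')^{\Lambda/y}=N^{-1}(t/r)^{\Lambda/y}\le N^{-1}+\psi(t)\qquad(0\le t\le T').$$

The trial pair $(\Lambda/y+\sqrt\Lambda,\,T')$ therefore has

$$w'_q\lesssim(1+\eta)^{-\sqrt\Lambda}(N^{-1}+w_q)\qquad(|q|\le H).$$

With (A2) and (A11), this gives $\inf L\le2\Lambda T'/y+o(d\Lambda)$. Using (A10) and subtracting (A12),

$$B_1(\alpha)\le2\Lambda T'(y^{-1}-e^{1-y})+o(d\Lambda).$$

Either $y=1$ and the bracket vanishes, or $T'=H'$. As $B_2\le B_1$ and $\sum Z_q^2=O(d)$, we obtain

$$R\le[(1+\eta)^2\Gamma+o(1)]\,d\Lambda.$$

*Case 2: $T>T'$ and $a\to\infty$.* By (A2), $\sum Z_q^2\lesssim J/a=o(d\Lambda)$. Also $B_2\lesssim(1+\eta)^{-a}B_1+U(H)=o(d\Lambda)$. So $R=o(d\Lambda)$.

*Case 3: $T>T'$ and $a$ is bounded.* Since $T/H'=O(\Lambda)$, the trial pair $(\sqrt\Lambda,H')$ has, uniformly for $|q|\le H$,

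$$w'_q\lesssim(1+\eta)^{a-\sqrt\Lambda}(T/H')^aw_q=o(1)\,w_q.$$

So $\inf L=o(d\Lambda)$, and $R\le1+2L=o(d\Lambda)$.

As $\eta$ is arbitrary, (4.2) follows.

*Sharpness.* Now let $y>1$ be the point at which $\Gamma$ is attained. Let the sequence $\Gamma_i$ take each value $\Gamma(1-1/j)$, $j\ge2$, infinitely often. Starting from $H_0=1$, we construct $g$ in stages.

At stage $i$, choose an integer $r_i>H_{i-1}$, put $H_i=\lceil e^yr_i\rceil$, and choose $\hat g_{r_i}=\hat g_{-r_i}>0$. Then take an even $N_i$ with

$$\log H_i+|\log\hat g_{r_i}|\le i^{-1}\log N_i,$$

and set $\hat g_{\pm H_i}=\sigma(\Gamma_iH_iN_i^{-1}\log N_i)^{1/2}$. All other coefficients vanish.

By taking each $\hat g_{r_i}$ small enough and each $N_i$ large enough, we ensure that $|\hat g_q|\le b_q$, that $f\in L^2$, and that $U(H_i)\le1$ when $N=N_i$.

Let $N=N_i$ run through the stages at which $\Gamma_i$ has a fixed value $\Gamma'$, and drop the index. Then

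$$d\le(2+o(1))H,\qquad s_r=N^{1+o(1)},\qquad s_H=\Gamma'H\Lambda.$$

The trial pair $(\Lambda,er)$ gives

$$\inf L\le2H\Lambda\,(e^{1-y}+\Gamma'+o(1))=N^{o(1)}.$$

Let $\alpha$ satisfy (A10), and put $x=T/r$. From $w_rs_r\le L$ we get $a\log x\ge(1-o(1))\Lambda$. So $x>1$, and $x=O(\Lambda)$ implies $a\to\infty$. By (A2),

$$\limsup\frac x{\log x}\le e^y(e^{1-y}+\Gamma')<\frac{e^y}y.$$

The function $x/\log x$ increases for $x\ge e$, so $\limsup T/H<1$. Consequently $w_H\to1$, and

$$R\ge2w_H^2s_H\ge(\Gamma'-o(1))\,d\Lambda.$$

Letting $\Gamma'\uparrow\Gamma$ along a diagonal subsequence, and using (4.2), we obtain the stated limit. ∎
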